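# Unseen Externalities and Unlearnable Rewards: The Exact Limit of Sublinear-Time Learning in the SK-Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the SK-game of Garnier-Brun, Benzaquen and Bouchaud, $N$ agents with Gaussian, partly non-reciprocal interactions learn from their rewards and fall short of the collective optimum. We determine how much of this shortfall any learning rule can remove in $o(N)$ rounds. For $p$-body interactions with reciprocity $\eta$, the best average reward is exactly $(1+(p-1)\eta)A_p$, where $A_p$ is given by Parisi's formula without its monotonicity constraint. A planner who observes only the rewards cannot do better, whatever its computing power. Agents who each observe only their own reward can come arbitrarily close, in a number of rounds independent of $N$, by following a common protocol.

With a recent theorem of H.-B. Chen that identifies $A_2$, it follows that (i) in the SK-game the ceiling is $0.7632\ldots$ times the critical noise level of the game, a fraction $\sqrt{(1+\eta)/2}$ of the optimum; (ii) exceeding it by a fixed margin takes of order $N$ rounds; (iii) the gap closes if agents also observe their effect on others. For many-body games, the learnable fraction tends to zero as $p\to\infty$, even under full reciprocity.

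*Entre un mauvais et un bon Économiste, voici toute la différence : l'un s'en tient à l'effet visible ; l'autre tient compte et de l'effet qu'on voit et de ceux qu'il faut prévoir.*

(The whole difference between a bad and a good economist is this: one keeps to the visible effect, the other counts both the effect that is seen and those that must be foreseen.)

Frédéric Bastiat, "Ce qu'on voit et ce qu'on ne voit pas".

## I. Introduction

### A. Satisficing, by Choice or by Necessity?

Garnier-Brun, Benzaquen and Bouchaud [1] proposed the SK-game as a model of an economy too complex to be learned. Each agent repeatedly makes a binary choice, and its payoff depends on everyone else through random couplings. Under reinforcement learning the average reward stays below the optimum, by about 8% when the couplings are reciprocal. The authors argue that better rules would gain little. They also expect a much larger gap when agents interact in groups of $p\ge3$.

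Their evidence concerns one family of rules. We ask what the best of all rules can do when the game lasts many fewer rounds than it has players. Reference [1] suggests this regime for large networks of firms.

For Gaussian couplings the question has an exact answer. In the reciprocal pairwise game, the 8% gap can be closed by agents who never communicate. With any non-reciprocity, short of the zero-sum limit, part of the gap is out of reach even for a central planner with unlimited computing power. The rewards do not contain the information needed to close it.

### B. Related Ideas

Chan and Galla [2] extend the dynamical analysis of [1] to biased agents, and Lesmana et al. [3] study an evolutionary variant. Both consider specified dynamics. Payoff-based rules that maximise welfare in the long run exist for generic finite games [4], with no guarantee on the time scale considered here.

The closest results concern the optimisation of a *known, symmetric* Hamiltonian.

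- Montanari [5], inspired by Subag [6], introduced incremental message passing for the Sherrington–Kirkpatrick model. For $p=2$ and full reciprocity, our positive result amounts to running such an algorithm through the game itself.
- El Alaoui, Montanari and Sellke [7] introduced the constant $A_p$. They reach it when the infimum defining it is attained, and show that their class of algorithms cannot exceed it.
- Huang and Sellke [8] extended this barrier to Lipschitz algorithms, for even $p$.

Applied to the SK-game, these barriers coincide with the optimum and so exclude nothing. Our bound is lower by the factor $\sqrt{(1+(p-1)\eta)/p}$, and it assumes no stability of the rule. Our matching rule needs no attainment assumption.

Several tools are borrowed. Gaussian conditioning follows [9, 10], and was used for query lower bounds in [11]. The control representation of the Parisi functional is from [12]. Its use as a Lagrangian is from [7]; see also [13]. The cost of lacking a transpose has been studied for linear algebra problems in [14, 15]. The main new step is an identity, Proposition 4, which reduces every learner in every game of the family to the same control problem.

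### C. Outline of the paper

Section II defines the games and the learners. Section III states the results, and readers who do not need the proofs can go from there to Sec. VII. Section IV describes what rewards reveal. Section V proves the impossibility result and Sec. VI constructs the optimal rule. The appendices contain routine estimates and the proofs of the corollaries.

## II. A game with hidden couplings

### A. Set-up of the Model

Write $\langle x,y\rangle=N^{-1}\sum_i x_iy_i$ and $\|x\|^2=\langle x,x\rangle$. Fix $p\ge2$, put $d=p-1$, and fix $\eta\in[-1/d,1]$.

Each set $I$ of $p$ agents carries a centred Gaussian vector $(J_{i,I})_{i\in I}$, independently of the other sets. Its entries have variance $d!/N^d$ and pairwise correlation $\eta$. When the profile $S\in\{\pm1\}^N$ is played, agent $i$ receives $S_iR_i(S)$, where

$$R_i(x)=\sum_{I\ni i}J_{i,I}\prod_{j\in I\setminus\{i\}}x_j .$$

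The average reward is $\mathcal R(S)=\langle S,R(S)\rangle$. The game is reciprocal for $\eta=1$ and zero-sum for $\eta=-1/d$.

The SK-game with asymmetry $\varepsilon\in[0,2]$ is the case $p=2$, with all couplings multiplied by $\sqrt\upsilon$, where

$$\upsilon=1-\varepsilon+\varepsilon^2/2,\qquad \eta=(1-\varepsilon)/\upsilon .$$

### B. Learners

A **learner** plays profiles $S(1),S(2),\dots$ Each $S(t)$ is an arbitrary measurable function of the exact vectors $R(S(1)),\dots,R(S(t-1))$ and of randomness independent of the couplings. This covers the rule of [1] for all its parameter values, any communication among agents, and any planner who sees all rewards.

A learner is **decentralised** if $S_i(t)$ depends only on agent $i$'s own random draws and its own past values of $R_i$.

### C. Two Parisi Constants

For a step function $\gamma:[0,1]\to[0,\infty)$, let $\Phi$ solve

$$\partial_\tau\Phi+\tfrac12\left(\partial_y^2\Phi+\gamma(\tau)(\partial_y\Phi)^2\right)=0,\qquad \Phi(1,y)=|y| .$$

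Define

$$\mathsf P(\gamma)=\Phi(0,0)-\tfrac12\int_0^1\gamma(\tau)\,\tau^{1/d}\,d\tau,\qquad A_p=\inf_\gamma\mathsf P(\gamma),\qquad P_p=\inf_{\gamma\text{ nondecreasing}}\mathsf P(\gamma).$$

This is the zero-temperature Parisi functional for the mixture $\xi(t)=t^p/p$, in the variable $\tau=t^d$. We quote two facts. Neither is used to prove Theorem 1.

**(F1)** $N\mathcal R$ is $\sqrt{p(1+d\eta)}$ times the Hamiltonian with this mixture. By the Parisi formula [16], in probability,

$$\max_S\mathcal R(S)\to\mathcal R_\infty=\sqrt{p(1+d\eta)}\,P_p .$$

**(F2)** $A_2=P_2=:P_*$, whose numerical value is $0.7632$. Indeed, Chen [17, Theorem 1.3], building on Lopatto [18], proves that for $p=2$ the minimiser over nondecreasing integrable $\gamma$ is strictly increasing. In that case, dropping monotonicity does not lower the infimum [7].

The Cole–Hopf formula on each step shows that $\Phi$ is continuous, smooth in $y$ for $\tau<1$, and satisfies $|\partial_y\Phi|\le1$. Let $B$ be a Brownian motion, let $m$ be bounded and adapted, and let $dY=\gamma m\,d\tau+dB$. By Itô's formula,

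$$\Phi(\tau,Y_\tau)-\tfrac12\int_0^\tau\gamma m^2\quad\text{has drift}\quad-\tfrac12\gamma\,(m-\partial_y\Phi)^2 .\tag{1}$$

## III. Basic intuition and main results

### A. The Ceiling

Take $p=2$, so that $R(x)=Jx$. By moving in a direction $v$, the population sees $Jv$. It can then choose its next direction $v'$ to make $\langle v',Jv\rangle$ large. The reward also contains the reverse term $\langle v,Jv'\rangle$, which was not visible when $v'$ was chosen. On average this term is $\eta$ times the first, so each correlation that the learner exploits pays $1+\eta$ times.

A planner who knew $J$ would optimise the sum of both terms, whose standard deviation is proportional to $\sqrt{2(1+\eta)}$. The following theorem says that no strategy escapes this accounting.

**Theorem 1.** *Fix $p\ge2$, $\eta\in[-1/d,1]$ and $\delta>0$, and set*

$$\mathcal R_{\rm learn}=(1+d\eta)\,A_p .$$

*(a) There is $c>0$ such that, for all large $N$ and every learner, with probability at least $1-e^{-cN}$,*

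$$\mathcal R(S(t))\le\mathcal R_{\rm learn}+\delta\quad\text{for all }t\le cN .$$

*(b) There is a decentralised rule, the same for all agents and all $N$, whose actions freeze after a number of rounds depending only on $(p,\eta,\delta)$. For large $N$, the frozen profile satisfies $\mathcal R(S)\ge\mathcal R_{\rm learn}-\delta$ with probability at least $1-\delta$.*

For $\eta>-1/d$, the learnable fraction of the optimum is therefore

$$\frac{\mathcal R_{\rm learn}}{\mathcal R_\infty}=\sqrt{\frac{1+(p-1)\eta}{p}}\;\cdot\;\frac{A_p}{P_p}.\tag{2}$$

### B. Back to the SK-Game

In [1], the critical noise level $T_c(\varepsilon)=(2-\varepsilon)^2/(2\sqrt\upsilon)$ marks the instability of purely random play. It also fixes the best reward that can be learned.

**Corollary A.** *In the units of [1],*

$$\mathcal R_{\rm learn}=P_*\,T_c(\varepsilon),\qquad\text{whereas}\qquad\mathcal R_\infty=P_*\,(2-\varepsilon).$$

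*For $0<\varepsilon<2$ and any fixed target strictly between these values, the number of rounds that a learner needs to reach the target with high probability is of order exactly $N$.*

| $\varepsilon$ | $\mathcal R_\infty$ | $\mathcal R_{\rm learn}$ | learnable fraction |
|---|---|---|---|
| 0 | 1.526 | 1.526 | 100% |
| 0.5 | 1.145 | 1.086 | 94.9% |
| 1 | 0.763 | 0.540 | 70.7% |
| 1.5 | 0.382 | 0.121 | 31.6% |

Fact (F2) is needed only for attainability. The impossibility of exceeding $P_*T_c(\varepsilon)$ uses just $A_2\le P_2$.

At $\varepsilon=0$, the reward of about $1.40$ reported in [1] can thus be raised arbitrarily close to $1.526$. At $\varepsilon=1$ the picture is different. The non-rigorous stationary solution in [1], for noiseless learning with long memory, has Gaussian incentives $Q$ of variance $1-2/\pi$. This gives a reward $\mathbb E|Q|\approx0.48$. On that estimate, about four fifths of the shortfall from $0.763$ is unavoidable.

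### C. Externalities

Define

$$E_i(S)=\sum_{I\ni i}\ \sum_{j\in I\setminus\{i\}}J_{j,I}\prod_{l\in I\setminus\{i\}}S_l .$$

Then $S_iE_i$ is the part of the other agents' payoffs that involves agent $i$.

**Corollary B.** *Let $\eta>-1/d$. If each agent also observes $E_i$, Theorem 1 holds with $\mathcal R_{\rm learn}$ replaced by $\sqrt{p(1+d\eta)}\,A_p$. For $p=2$ this equals $\mathcal R_\infty$.*

So the first factor in (2) is exactly the cost of unseen externalities. The second is the cost of a glassy landscape.

### D. Many-Body Games

The larger gap anticipated in [1] does appear for large $p$, and for all learners.

**Corollary C.** *For $p\ge3$,*

$$\frac{A_p}{P_p}\le\frac{\sqrt p\,\left(3+(2\log d)^{3/2}\right)}{d}.$$

*Hence the fraction (2) tends to zero as $p\to\infty$, uniformly in $\eta$.*

### E. Fixed Points and Habit Formation

The regret of agent $i$ is $|R_i(S)|-S_iR_i(S)$. It vanishes for all agents exactly at a pure Nash equilibrium.

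**Corollary D.** *Let $\eta=0$ and consider any learner that plays $o(N)$ rounds. With probability tending to one, every profile played has average regret at least $\sqrt{2/\pi}-A_p-o(1)$. The rule of Theorem 1(b) comes arbitrarily close to this value.*

*For $p=2$ the value is about $0.035$. In that case, for any fixed habit strength $0\le\kappa\le0.2$, with probability tending to one no profile played satisfies $S=\operatorname{sign}(R(S)+\kappa S)$.*

Reference [1] finds fixed points at $\varepsilon=1$ in long simulations of small systems. Corollary D shows that no rule can find them in $o(N)$ rounds.

## IV. What rewards reveal

From now on, $C$ and $c$ denote positive constants that depend only on $p$, unless stated otherwise.

### A. An Invariant Field

Let $\tilde R:\mathbb R^N\to\mathbb R^N$ be the centred Gaussian homogeneous polynomial map of degree $d$ with

$$N\,\mathbb E\big[\langle u,\tilde R(x)\rangle\langle u',\tilde R(y)\rangle\big]=\langle u,u'\rangle\langle x,y\rangle^d+d\eta\,\langle u,y\rangle\langle u',x\rangle\langle x,y\rangle^{d-1}.\tag{3}$$

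Let $\mathcal J(u;x_1,\dots,x_d)$ be the multilinear form, symmetric in the $x_j$, with $\mathcal J(u;x,\dots,x)=\langle u,\tilde R(x)\rangle$. Appendix A constructs $\tilde R$ and checks that its terms with $p$ distinct indices have the law of $R$. It also proves the next two lemmas.

**Lemma 1.** *With probability at least $1-e^{-cN}$, the map $\tilde R$ is bounded by $C$ and is $C$-Lipschitz on the unit ball. If $R$ is its part with distinct indices, then also $\|R(x)-\tilde R(x)\|\le CN^{-1/2}$ on $[-1,1]^N$.*

An **explorer** chooses orthonormal vectors $v_1,v_2,\dots$ one at a time. After choosing $v_k$, it is shown $\tilde R$ on the whole subspace $V_k=\operatorname{span}(v_1,\dots,v_k)$.

**Lemma 2.** *Let $nM\le N$. Any learner that plays $n$ rounds can be simulated by an explorer with $nM$ steps, in such a way that every profile played lies in $V_{nM}$. Moreover, with probability at least $1-e^{-cN}$,*

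$$\max_S\|R(S)-\tilde R(S)\|\le CM^{-1/2}.$$

We will also use Kellogg's inequality [19]. On the unit ball of a Euclidean space, a homogeneous polynomial of degree $r$ has Lipschitz constant at most $r$ times its supremum. Consequently:

**(K)** In dimension $n$, that supremum is at most twice the maximum over a fixed net of at most $(1+4r)^n$ unit vectors.

Both statements extend to vector-valued polynomials by taking inner products.

### B. The New Information in Each Step

Fix an explorer with $n\le N$ steps. Let $R'$ be an independent copy of the field (3) with $\eta=0$, and show the explorer $R'$ on $V_k$ as well. Let $\mathcal F_k$ contain its private randomness and everything shown in the first $k$ steps. Thus $v_{k+1}$ is $\mathcal F_k$-measurable. Let $\Pi_k$ be the projection onto $V_k$.

For $a\in\mathbb R^n$ define

$$x_k=\sum_{j\le k}a_jv_j,\qquad t_k=\sum_{j\le k}a_j^2,\qquad D_k=\tilde R(x_k)-\tilde R(x_{k-1}),$$

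and define $D_k'$ from $R'$ in the same way. Put

$$g_k=(1-\Pi_k)D_k+\Pi_kD_k',\qquad x=x_n,\qquad Z=\sum_{k\le n}g_k .$$

For a given run of the explorer, $g_k(a)$ and $Z(a)$ are homogeneous polynomials of degree $d$ in $a$.

**Lemma 3.** *(i) Given $\mathcal F_{k-1}$, the vector $D_k$ is Gaussian. For $\mathcal F_{k-1}$-measurable $u$,*

$$\mathbb E\big[\langle u,D_k\rangle\mid\mathcal F_{k-1}\big]=d\eta\,a_k\,\mathcal J(v_k;\Pi_{k-1}u,x_{k-1},\dots,x_{k-1}).\tag{4}$$

*(ii) The function $g_k(\cdot)$ is independent of $\mathcal F_{k-1}$. Its $N$ coordinates are i.i.d. centred Gaussian processes with covariance*

$$\Big(\sum_{j\le k}a_ja_j'\Big)^d-\Big(\sum_{j<k}a_ja_j'\Big)^d .\tag{5}$$

*Proof.* Conditioning a Gaussian vector on adaptively chosen linear measurements gives the same law as conditioning on those measurements fixed in advance. So we may treat $v_1,\dots,v_k$ as deterministic and condition on the variables $\langle w,\tilde R(y)\rangle$, for $w\in\mathbb R^N$ and $y\in V_{k-1}$.

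For such $y$ we have $\langle x_k,y\rangle=\langle x_{k-1},y\rangle$. By (3), the covariance of $\langle u,D_k\rangle$ with $\langle w,\tilde R(y)\rangle$ is therefore

$$N^{-1}d\eta\,a_k\langle w,v_k\rangle\langle u,y\rangle\langle x_{k-1},y\rangle^{d-1}.$$

The right side of (4) has the same covariance with $\langle w,\tilde R(y)\rangle$. To see this, polarise (3) and note that its second term vanishes because $\langle v_k,y\rangle=0$. That right side is also a linear function of the measurements. This proves (i).

If $u\perp V_k$, the displayed covariance is zero, so $(1-\Pi_k)D_k$ is independent of the measurements. For $u,u'\perp V_k$ the second term of (3) again vanishes. The covariance of $\langle u,D_k(a)\rangle$ and $\langle u',D_k(a')\rangle$ is thus $N^{-1}\langle u,u'\rangle$ times (5).

For $D_k'$ both statements hold for all $u,u'$, since its $\eta$ is zero. Adding the two independent projections gives (ii). ∎

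### C. The Reward Identity

**Proposition 4.** *For every explorer and every $\delta>0$, outside an event of probability $C^ne^{-cN\delta^2}$,*

$$\sup_{|a|\le1}\Big|\langle x,\tilde R(x)\rangle-(1+d\eta)\langle x,Z\rangle\Big|\le\delta .$$

*Proof.* Fix $a$ with $|a|\le1$ and write $W(y)=\langle y,\tilde R(y)\rangle$. Then

$$W(x_k)-W(x_{k-1})=\langle x_k,D_k\rangle+a_k\langle v_k,\tilde R(x_{k-1})\rangle .$$

By (4), this increment is conditionally Gaussian with mean

$$(1+d\eta)\,a_k\langle v_k,\tilde R(x_{k-1})\rangle .$$

Gaussian conditioning cannot increase a variance. So by (3) the conditional variance is at most $(1+d\eta)(t_k^p-t_{k-1}^p)/N$.

Next, $\tilde R(x_{k-1})=\sum_{j<k}D_j$, and $x-x_j$ is orthogonal to $V_j$. Hence

$$\sum_ka_k\langle v_k,\tilde R(x_{k-1})\rangle=\sum_j\langle x-x_j,D_j\rangle=\sum_j\langle x-x_j,g_j\rangle=\langle x,Z\rangle-\sum_j\langle x_j,g_j\rangle .$$

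By Lemma 3(ii), the last sum is a martingale with conditionally Gaussian increments of total variance at most $1/N$.

Thus $W(x)-(1+d\eta)\langle x,Z\rangle$ is a sum of two martingales with conditionally Gaussian increments, each of total variance at most $C/N$. Its absolute value exceeds $\delta/2$ with probability at most $4e^{-cN\delta^2}$. It is also a homogeneous polynomial of degree $p$ in $a$, so (K) and a union bound finish the proof. ∎

The law of the $g_k$ does not depend on $\eta$. Reciprocity enters only through the prefactor.

## V. No learner beats the ceiling

**Proposition 5.** *Fix a step function $\gamma\ge0$ and $\delta>0$. There is $c'>0$ such that, for large $N$ and any explorer with $n\le c'N$ steps, the following holds with probability at least $1-e^{-c'N}$. Every $b\in\mathbb R^n$ with $x(b)\in\{\pm1\}^N$ satisfies*

$$\langle x(b),Z(b)\rangle\le\mathsf P(\gamma)+\delta .$$

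*Proof.* Fix a deterministic unit vector $a\in\mathbb R^n$. Put

$$\tau_k=t_k^d,\qquad \lambda_k=\int_{\tau_{k-1}}^{\tau_k}\gamma,\qquad Y_k=\sum_{j\le k}(g_j+\lambda_jx_j),$$

and

$$U_k=\frac1N\sum_i\Phi(\tau_k,Y_{k,i})-\frac12\sum_{j\le k}\lambda_jt_j .$$

Given $\mathcal F_{k-1}$, the vector $x_k$ is known and the coordinates of $g_k$ are i.i.d. $\mathcal N(0,\tau_k-\tau_{k-1})$. Apply (1) to each coordinate on $[\tau_{k-1},\tau_k]$, with the constant control $m=x_{k,i}$. Since $\|x_k\|^2=t_k$, this gives

$$\mathbb E[U_k\mid\mathcal F_{k-1}]\le U_{k-1}.$$

As a function of the standardised vector $g_k$, the variable $U_k$ is Lipschitz with constant $\sqrt{(\tau_k-\tau_{k-1})/N}$. Gaussian concentration yields, for $\theta>0$,

$$\mathbb E\big[e^{\theta(U_k-U_{k-1})}\mid\mathcal F_{k-1}\big]\le e^{\theta^2(\tau_k-\tau_{k-1})/2N}.$$

Since $\tau_n=1$, we obtain

$$\mathbb P\big(U_n>\Phi(0,0)+\delta/2\big)\le e^{-N\delta^2/8}.\tag{6}$$

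Take a $\rho$-net of the unit sphere of $\mathbb R^n$ with at most $(3/\rho)^n$ points, where $\rho<1$ is chosen below. If $n/N$ is small enough, then outside an exponentially unlikely event, $U_n\le\Phi(0,0)+\delta/2$ at every net point.

For each unit $a$, the vector $Z(a)$ is standard Gaussian by (5). A union bound and (K) show that $Z$ is $C$-Lipschitz on the unit ball, again outside an exponentially unlikely event.

Now let $S=x(b)\in\{\pm1\}^N$. Then $|b|=1$, so there is a net point $a$ within $\rho$ of $b$. We have $\langle S,x_k(a)\rangle\ge t_k-\rho$, where $t_k$ is computed from $a$. Since $\Phi(1,Y_{n,i})\ge S_iY_{n,i}$,

$$U_n\ge\langle S,Z(a)\rangle+\sum_k\lambda_k(t_k-\rho)-\frac12\sum_k\lambda_kt_k .$$

On $[\tau_{k-1},\tau_k]$ we have $t_k\ge\tau^{1/d}$. Therefore

$$U_n\ge\langle S,Z(b)\rangle+\frac12\int_0^1\gamma\,\tau^{1/d}\,d\tau-\rho\Big(C+\int_0^1\gamma\Big).$$

Choose $\rho$ so that the last term has size at most $\delta/2$. ∎

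*Proof of Theorem 1(a).* Let $\delta'>0$. Choose $\gamma$ with $\mathsf P(\gamma)\le A_p+\delta'$, and choose $M$ so that the error in Lemma 2 is at most $\delta'$. Simulate the learner by an explorer with $nM$ steps. If $n/N$ is small enough, Propositions 4 and 5 apply with accuracy $\delta'$. Since $1+d\eta\ge0$, every profile played satisfies

$$\mathcal R(S)\le(1+d\eta)(A_p+2\delta')+2\delta'$$

outside an exponentially unlikely event. Take $\delta'=\delta/(2p+2)$. ∎

## VI. Reaching the ceiling without communication

### A. A Plan for One Agent

Let $B$ be a Brownian motion and $\omega$ an independent uniform seed. Let $\mathcal B_\tau$ be generated by $\omega$ and by $B$ up to time $\tau$. For a $\mathcal B_1$-measurable sign $\sigma\in\{\pm1\}$, set

$$\mu_\tau=\mathbb E[\sigma\mid\mathcal B_\tau],\qquad q_\sigma(\tau)=\mathbb E\mu_\tau^2 .$$

The nondecreasing function $q_\sigma$ measures how early the decision becomes predictable.

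**Lemma 6.** *For every integer $L\ge1$ there is a sign $\sigma$ with*

$$\mathbb E[\sigma B_1]\ge A_p-\frac1L,\qquad q_\sigma\Big(\frac{k+1}L\Big)\ge\Big(\frac kL\Big)^{1/d}\quad(0\le k<L).$$

*Proof.* Given $\gamma$, take the feedback control $m=\partial_y\Phi(\tau,Y_\tau)$ in (1), with $Y_0=0$. The drift of $Y$ is bounded and locally Lipschitz for $\tau<1$, so there is a strong solution. With $\sigma=\operatorname{sign}Y_1$,

$$\Phi(0,0)=\mathbb E|Y_1|-\tfrac12\int\gamma\,\mathbb Em^2=\mathbb E[\sigma B_1]+\int\gamma\,\mathbb E\big[\mu m-\tfrac12m^2\big]\le\mathbb E[\sigma B_1]+\tfrac12\int\gamma\,q_\sigma .$$

Define

$$c_k(\sigma)=\tfrac12\int_{k/L}^{(k+1)/L}\big(q_\sigma(\tau)-\tau^{1/d}\big)\,d\tau .$$

Let $\gamma$ take the value $\gamma_k\ge0$ on the $k$-th interval. The previous inequality gives

$$\sup_\sigma\Big\{\mathbb E[\sigma B_1]+\sum_k\gamma_kc_k(\sigma)\Big\}\ge\mathsf P(\gamma)\ge A_p .$$

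The set of vectors $(\mathbb E[\sigma B_1],c_0,\dots,c_{L-1})$ is bounded. It is convex, because the seed can choose at random between two strategies. The constant sign $\sigma\equiv1$ makes every $c_k$ strictly positive. Finite-dimensional Lagrange duality under Slater's condition therefore gives

$$\sup\{\mathbb E[\sigma B_1]:c_k(\sigma)\ge0\text{ for all }k\}\ge A_p .$$

Take a nearly optimal $\sigma$. By monotonicity, $c_k\ge0$ implies the stated bound on $q_\sigma$. ∎

We now write this decision as a sum of orthogonal moves, each made before the next observation. Put

$$t_k=(k/L)^{1/d},\qquad a_k=\sqrt{t_k-t_{k-1}}\qquad(1\le k\le L).\tag{7}$$

**Lemma 7.** *For every $\delta>0$ there is an $L$ with the following property. Let $G_1,\dots,G_L$ be i.i.d. $\mathcal N(0,1/L)$, and let $\omega$ be an independent uniform seed. There are bounded Lipschitz functions $f_k(\omega,G_1,\dots,G_{k-1})$, orthonormal in $L^2$, such that $X=\sum_ka_kf_k$ satisfies*

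$$\mathbb E\Big[X\sum_kG_k\Big]\ge A_p-\delta,\qquad \mathbb E(|X|-1)^2\le\delta^2 .$$

*Proof.* Take $\sigma$ from Lemma 6 and set $G_k=B_{(k+2)/L}-B_{(k+1)/L}$. Put into the seed the old seed, the path of $B$ on $[0,2/L]$, and the Brownian bridges on all later grid intervals. These are independent of the $G_k$. Moreover,

$$\mathbb E\Big[\sigma\sum_kG_k\Big]=\mathbb E[\sigma B_1]-\mathbb E[\sigma B_{2/L}]\ge A_p-\frac1L-\sqrt{\frac2L}.$$

Let $m_0=0$ and $m_k=\mathbb E[\sigma\mid\text{seed},G_1,\dots,G_{k-1}]$. The conditioning determines $B$ up to time $(k+1)/L$. Hence $\mathbb Em_k^2\ge t_k$ and $m_L=\sigma$.

Add an independent uniform variable $U$ to the seed, and interpolate:

$$m_{k-1+\theta}=m_{k-1}+\mathbf 1\{U\le\theta\}(m_k-m_{k-1}),\qquad0\le\theta\le1 .$$

The process $(m_s)_{0\le s\le L}$ has orthogonal increments, and $\mathbb Em_s^2$ is continuous and nondecreasing. We can therefore choose $0=s_0<s_1<\dots<s_L=L$ with $s_k\le k$ and $\mathbb Em_{s_k}^2=t_k$. The variables

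$$f_k^0=(m_{s_k}-m_{s_{k-1}})/a_k$$

are orthonormal. They depend only on the seed and $G_1,\dots,G_{k-1}$, and they satisfy $\sum_ka_kf_k^0=\sigma$.

Encode the seed as a single uniform variable. Approximate each $f_k^0$ in $L^2$ by a bounded Lipschitz function of the same variables, and apply Gram–Schmidt in the order $k=1,\dots,L$. This preserves boundedness, the Lipschitz property and the dependence on earlier variables only. The resulting $X$ can be made arbitrarily close to $\sigma$ in $L^2$. Taking $L$ large completes the proof. ∎

### B. The Rule

Fix the plan of Lemma 7, and let $K$ bound $\sum_ka_k|f_k|$. The rule uses an integer $r$ and constants $\theta_{kj}$ defined in (8) below. Agent $i$ draws a seed $\omega_i$ and sets $\hat R_{0,i}=0$. In stage $k=1,\dots,L$ it does the following.

1. Compute $\hat v_{k,i}=f_k(\omega_i,\hat g_{1,i},\dots,\hat g_{k-1,i})$ and $\hat x_{k,i}=\sum_{j\le k}a_j\hat v_{j,i}$.
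2. For $r$ rounds, play independent signs with mean $\hat x_{k,i}/K$. Let $\hat R_{k,i}$ be $K^d$ times the average observed value of $R_i$.
3. Set $\hat g_{k,i}=\hat R_{k,i}-\hat R_{k-1,i}-\sum_{j<k}\theta_{kj}\hat v_{j,i}$.

After stage $L$ it plays $\operatorname{sign}\hat x_{L,i}$ forever. This rule is decentralised and freezes after $Lr$ rounds.

### C. Proof of Theorem 1(b)

Take $R$ to be the distinct-index part of $\tilde R$. Below, $o(1)$ means convergence to zero in probability, with $L$ and $r$ fixed.

**An ideal explorer.** Use the same seeds and the vector $a$ of (7). At step $k$, form

$$w_{k,i}=f_k\big(\omega_i,g_{1,i}(a),\dots,g_{k-1,i}(a)\big),$$

and obtain $v_k$ from $w_k$ by Gram–Schmidt. If this fails, choose any admissible $v_k$.

By Lemma 3(ii), the rows $(\omega_i,g_{1,i}(\cdot),\dots,g_{L,i}(\cdot))$ are i.i.d. Each $g_{k,i}(a)$ has variance $t_k^d-t_{k-1}^d=1/L$. The law of large numbers gives $\langle w_j,w_k\rangle=\mathbf 1\{j=k\}+o(1)$, and hence $\|v_k-w_k\|=o(1)$.

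Together with Proposition 4 and Lemma 7, it also gives

$$\langle x_L,\tilde R(x_L)\rangle\ge(1+d\eta)(A_p-\delta)-o(1),\qquad\big\||x_L|-1\big\|\le\delta+o(1).$$

**The correction terms.** By definition,

$$D_k-g_k=\sum_{j\le k}\langle v_j,D_k-D_k'\rangle\,v_j .$$

Given $\mathcal F_{k-1}$, each coefficient has variance $O(1/N)$. By (4), its conditional mean is zero for $j=k$. For $j<k$ the mean is

$$\eta\,a_k\,\partial_j\langle v_k,\tilde R(x_{k-1}(a))\rangle=\eta\,a_k\sum_{l<k}\langle v_k,\partial_jg_l(a)\rangle .$$

Here $\partial_j$ differentiates in $a_j$ with the vectors $v_1,\dots,v_L$ held fixed, and the equality uses $v_k\perp V_l$. By the law of large numbers, this converges to

$$\theta_{kj}=\eta\,a_k\sum_{l<k}\mathbb E\big[w_{k,1}\,\partial_jg_{l,1}(a)\big],\tag{8}$$

which does not depend on $N$. For $p=2$ it equals $\eta\,\mathbb E[f_kG_j]$, that is, $\eta$ times the usual Onsager coefficient. We conclude that

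$$\Big\|\tilde R(x_k)-\tilde R(x_{k-1})-\sum_{j<k}\theta_{kj}v_j-g_k\Big\|=o(1).\tag{9}$$

**The agents track the explorer.** Work on the event of Lemma 1. The map $R$ is multilinear and homogeneous, so given the couplings and the past, $\hat R_k$ has mean $R(\hat x_k)$. Also $\|R(S)\|\le C$ for every profile. Hence

$$\mathbb E\|\hat R_k-R(\hat x_k)\|^2\le CK^{2d}/r .$$

By Markov's inequality, with probability at least $1-\delta/2$ all $L$ sampling errors are at most $C'r^{-1/2}$. Here and below, $C'$ may depend on the plan and on $\delta$, but not on $r$ or $N$.

We claim that

$$\|\hat v_k-v_k\|+\|\hat g_k-g_k\|\le C'r^{-1/2}+o(1)\qquad(1\le k\le L).$$

Suppose this holds at all earlier stages. The bound on $\hat v_k-v_k$ follows because $f_k$ is Lipschitz. Lemma 1 and homogeneity then bound $\|R(\hat x_j)-\tilde R(x_j)\|$ for $j\le k$. Comparing step 3 of the rule with (9) bounds $\hat g_k-g_k$. This proves the claim by induction.

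For $r$ large, the frozen profile $S=\operatorname{sign}\hat x_L$ therefore satisfies $\|S-x_L\|\le2\delta+o(1)$. Both vectors have norm one, so Lemma 1 gives

$$\mathcal R(S)\ge(1+d\eta)A_p-C\delta-o(1),$$

where $C$ depends only on $p$. Replacing $\delta$ by a small multiple of itself completes the proof. ∎

## VII. Summary & Discussion

### A. What Cannot Be Learned

Over $o(N)$ rounds, the shortfall of a learning rule splits into three parts. The distance to $\mathcal R_{\rm learn}$ belongs to the rule and can be removed. The two factors in (2) account for the rest, and neither can be removed by a learner that sees only rewards.

On this time scale, central coordination adds nothing to the best attainable reward. What helps is a different observation, namely each agent's effect on the others. In the pairwise game that observation is enough to approach the optimum.

### B. Extensions and Final Remarks

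The results have three limits.

- The impossibility statement stops at $cN$ rounds, so it does not cover simulations with $t\gg N$. For $p=2$ this is the right order. For $p\ge3$ we do not know how much longer the ceiling persists.
- The optimal rule assumes that the agents know $p$ and $\eta$, share a clock and follow the protocol. We do not claim that following it is in each agent's interest.
- The proofs use dense Gaussian couplings. The ceiling on sparse networks remains open.

## Appendix A: The invariant field

**Construction.** For $\eta=0$, give $\tilde R$ independent coordinates with covariance $\langle x,y\rangle^d$, and call the resulting form $\mathcal K$. Let $\mathcal K^s$ be its symmetrisation over all $p$ arguments. Symmetrisation is an orthogonal projection, so $\mathcal K^s$ and $\mathcal K-\mathcal K^s$ are independent. The covariance of $\mathcal K^s$ is $1/p$ times that in (3) with $\eta=1$. Hence

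$$\mathcal J=\sqrt{1+d\eta}\;\mathcal K^s+\sqrt{1-\eta}\;(\mathcal K-\mathcal K^s)$$

satisfies (3).

Let $e_i$ be $\sqrt N$ times the $i$-th coordinate vector. Polarising (3) shows that the coefficients $\mathcal J(e_i;e_{j_1},\dots,e_{j_d})$ have variance at most $C/N$. They are independent for different multisets of indices. For $p$ distinct indices the variance is $1/(d!N)$, and moving another index to the first position gives correlation $\eta$.

The coefficient of $x_{j_1}\cdots x_{j_d}$ in $\tilde R_i(x)$ is $d!\,N^{(1-d)/2}$ times this coefficient, so its variance is $d!/N^d$. These are the couplings of Sec. II.

**A block estimate.** Split the agents into $M\le N$ blocks, each of size at most $2N/M$. Call an index tuple $(i,j_1,\dots,j_d)$ *bad* if two of its entries lie in the same block. Let $\mathcal J^\circ$ be the part of $\mathcal J$ on bad tuples, or on bad tuples with distinct indices.

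For each $i$ there are at most $CN^d/M$ bad tuples, and each coefficient is correlated with at most $p!$ others. So for $\|u\|=1$ and $x_1,\dots,x_d\in\{\pm1\}^N$, the Gaussian variable $\mathcal J^\circ(u;x_1,\dots,x_d)$ has variance at most $C/(MN)$.

Take a union bound over the $2^{dN}$ sign choices and a $\frac12$-net of $u$ with at most $5^N$ points. Multilinearity extends the bound from the vertices to the cube. With probability at least $1-e^{-cN}$, we get

$$\sup_{\|u\|\le1,\ x\in[-1,1]^N}|\mathcal J^\circ(u;x,\dots,x)|\le CM^{-1/2}.\tag{10}$$

**Proof of Lemma 1.** For unit $u$ and $x$, the variable $\langle u,\tilde R(x)\rangle$ has variance at most $p/N$. A union bound over nets and (K) give the first statement. The second is (10) with $M=N$ singleton blocks. ∎

**Proof of Lemma 2.** If $I$ meets $p$ different blocks, copy its couplings from $\tilde R$. Let the explorer draw all the other couplings privately. The resulting $R$ has the correct law, and two applications of (10) bound $R-\tilde R$.

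When the learner plays $S$, the explorer adds to its subspace the $M$ restrictions $S^{(1)},\dots,S^{(M)}$ of $S$ to the blocks. If some are already in the subspace, it pads with arbitrary directions. By polarisation it then knows

$$\mathcal J(\,\cdot\,;S^{(r_1)},\dots,S^{(r_d)})\quad\text{for all }r_1,\dots,r_d .$$

The copied part of $R_i(S)$ is the $i$-th coordinate of the sum of these terms over distinct $r_1,\dots,r_d$ that avoid the block of $i$. The explorer knows the remaining part, so it can give the learner $R(S)$ exactly. ∎

## Appendix B: Proofs of the corollaries

**Corollary A.** We have $\upsilon(1+\eta)=(2-\varepsilon)^2/2$. Hence $\sqrt\upsilon\,(1+\eta)=T_c(\varepsilon)$ and $\sqrt{2\upsilon(1+\eta)}=2-\varepsilon$. The formulas follow from Theorem 1, (F1) and (F2).

Theorem 1(a) shows that a higher target needs at least $cN$ rounds. Conversely, playing $N$ linearly independent profiles reveals $J$, and exhaustive search then finds an optimal profile. ∎

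**Corollary B.** Put $K_I=\sum_{i\in I}J_{i,I}$. Then $R+E$ is the field of the reciprocal game with couplings $K_I$. These are $\sqrt{p(1+d\eta)}$ times the standard couplings, and the average reward of that game is $p\mathcal R$.

The differences $J_{i,I}-K_I/p$ are independent of the $K_I$. A learner in the reciprocal game can therefore draw them privately and reconstruct both $R$ and $E$. Conversely, agent $i$ can form $R_i+E_i$. Apply both parts of Theorem 1 with $\eta=1$, and divide by $p$. ∎

**Corollary C.** Take $\sigma$ from Lemma 6, with $L$ a multiple of $d^2$, and let $\tau=d^{-2}+1/L$. Since $\sigma$ is a sign,

$$\mathbb E|\sigma-\mu_\tau|=1-q_\sigma(\tau)\le1-d^{-2/d}\le\frac{2\log d}{d}.$$

Let $G$ be standard Gaussian and $h=\sqrt{2\log d}$. Then

$$\mathbb E[\sigma B_1]=\mathbb E[\sigma B_\tau]+\mathbb E[(\sigma-\mu_\tau)(B_1-B_\tau)]\le\sqrt\tau+\frac{h^3}{d}+2\,\mathbb E\big[|G|\mathbf 1\{|G|>h\}\big].$$

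The last term equals $2\sqrt{2/\pi}/d$. Letting $L\to\infty$ gives $A_p\le(3+h^3)/d$.

For overlaps $q\in[-1,1]$ we have $q^p\le q^2$. The Sudakov–Fernique inequality and (F1) then give $\sqrt p\,P_p\ge\sqrt2\,P_2>1$. ∎

**Corollary D.** For $\eta=0$, the proof of Lemma 3(ii) applies to $D_k$ itself. So $\tilde R(x(a))$ is a standard Gaussian vector for each fixed unit $a$.

Fix a Lipschitz function $\varphi$. Combine Gaussian concentration on a net of $a$ with Lemma 1, and with Lemma 2 for $M\to\infty$ slowly. This gives

$$\frac1N\sum_i\varphi(R_i(S))=\mathbb E\varphi(G)+o(1),$$

uniformly over the profiles played. With $\varphi(y)=|y|$, the average regret is $\sqrt{2/\pi}-\mathcal R(S)+o(1)$. Theorem 1 gives the first two claims.

If $S=\operatorname{sign}(R(S)+\kappa S)$, then $S_iR_i\ge-\kappa$ for all $i$. The regret of agent $i$ is then at most $2|R_i|\mathbf 1\{|R_i|\le\kappa\}$. Using Lipschitz majorants of this function, the average regret is at most

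$$2\sqrt{2/\pi}\,\big(1-e^{-\kappa^2/2}\big)+o(1).$$

For $\kappa\le0.2$ this is below $0.032$, whereas $\sqrt{2/\pi}-P_*>0.034$. ∎
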